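# The sharp effect of the block size in block stochastic gradient descent for linear ill-posed problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study block stochastic gradient descent (Block SGD) when $n$ scalar measurements are divided once into blocks of equal size $r$. We assume bounded nonincreasing step sizes, a power-type source condition of order $p>1/2$, and a row-wise smoothing condition corresponding to eigenvalue decay $m^{-\beta}$ with $\beta>1$. Over this class, we determine up to constants the exact-data stochastic error that the best partition can guarantee, as a function of the block size, the step sizes and the iteration number. Once $r$ exceeds the number of modes resolved by the iteration, this error decays like $r^{-\min(\beta,2)}$, with an additional logarithm at $\beta=2$. One partition attains the bound at all iterations. The matching lower bound holds for every rule that draws unbiased, equally weighted batches independently. We deduce the smallest block size that guarantees order-optimal regularization. For the elliptic inverse source problem on a convex domain in dimension $d=2,3$, with a sufficiently fine mesh and a fixed iteration number, the best exponent of $r$ is $4/d$.

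**Keywords:** stochastic gradient descent; ill-posed problems; block size; lower bounds; balanced partitions

## 1. Introduction

This paper asks how much stochastic gradient descent (SGD) can gain from larger blocks of data. Let $\mathcal X$ be a real Hilbert space, let $a_1,\dots,a_n\in\mathcal X$, and put $(Ax)_i=\langle a_i,x\rangle$. We wish to recover $x^\dagger$ from
$$y^\delta=Ax^\dagger+\xi,\qquad \frac1n\sum_{i=1}^n\xi_i^2\le\delta^2 .$$
Let $n=lr$. We consider the iteration
$$x_{k+1}^\delta=x_k^\delta-\frac{\eta_k}{r}\sum_{i\in I_k}\big(\langle a_i,x_k^\delta\rangle-y_i^\delta\big)a_i,\tag{1.1}$$
where each $I_k\subset[n]:=\{1,\dots,n\}$ has $r$ elements. In *Batch SGD*, $I_k$ is a uniformly random subset. In *Block SGD*, it is drawn uniformly from a fixed partition $\mathcal J=\{J_1,\dots,J_l\}$.

Wang, Chen, Cheng and Jiang [1] analyzed Block SGD with $\eta_k=c_0k^{-\alpha}$. For exact data, their Theorem 2.5 bounds the stochastic error by
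$$c\,r^{-2}k^{-\min(3\alpha,1-\alpha)}\ln k .$$
In several of their experiments Block SGD also outperforms Batch SGD. However, $c$ depends on $\|A\|$, which grows as measurements are added, and their condition on $c_0$ becomes stricter as the blocks grow. Moreover, their estimate does not distinguish between partitions with the same block sizes. This leaves open which decay in $r$ is possible uniformly in $n$, and how much a good partition can gain over random batches.

We answer both questions for a class of smoothing operators indexed by $\beta>1$, when the source condition has order $p>1/2$. After $k$ steps the iteration has resolved roughly $N=(1+\eta_1+\dots+\eta_k)^{1/\beta}$ modes. Apart from an explicit step-size factor, the worst-case stochastic error of the best partition has the order
$$\frac1r\sum_{m\ge N}m^{-\beta}\min\Big(1,\frac mr\Big).\tag{1.2}$$
For Batch SGD the lower bound holds without the factor $\min(1,m/r)$. In the worst case, therefore, designing the blocks improves the order only when $r$ is larger than $N$, and the exponent of $r$ never exceeds $2$.

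The regularization theory of SGD and Batch SGD was developed in [2–4]. For $r=1$ and a constant step size, Berthier, Bach and Gaillard [5] proved nearly matching upper and lower rates in terms of the regularity of the rows. The factor $N^{1-\beta}$ that (1.2) gives for $r=1$ corresponds to their result. The influence of the partition has been studied through block norms and by experiment [6–8].

Another line of work makes a single subsample more accurate than a uniform one. Weighted determinantal batches achieve variance $r^{-1-1/d}$ [9]. More recently, the rate $r^{-1-2s/d}$ was obtained for $s$-Hölder integrands on $\mathbb R^d$, $s\le1$ [10]. Under eigenvalue decay alone, the thinning theorem of Carrell et al. [11] gives an equally weighted subsample whose mean has squared error $O\big(r^{-2\beta/(\beta+1)}(n/r)^{1/(\beta+1)}\big)$. With free weights, the order $r^{-\beta}$ is known from kernel quadrature and sampling theory [12, 13]. These results concern one subsample. Here the same partition is reused at every step, so it must control the errors it has itself produced, at all spectral scales.

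Section 2 states the main results. Section 3 constructs the partition, and Section 4 proves the upper and lower bounds. Section 5 treats the elliptic inverse source problem considered in [1].

## 2. Main results

For nonempty $I\subset[n]$, let
$$B_I:=\frac1{|I|}\sum_{i\in I}a_i\otimes a_i,\qquad B:=B_{[n]}.$$
For equal blocks, $B$ is the operator $\bar B$ of [1]. A *batch rule* is a sequence of independent random $r$-subsets $I_k$ with $\mathbb P(i\in I_k)=r/n$ for all $i$ and $k$. Block SGD and Batch SGD are examples. We write $x_k$ for the iterates with exact data.

**Assumption 2.1** (Step-size condition). *The step sizes satisfy $1\ge\eta_1\ge\eta_2\ge\dots>0$.*

**Assumption 2.2** (Source condition). *For some $p>1/2$, we have $x^\dagger-x_1=B^pw$ with $\|w\|\le1$.*

**Assumption 2.3** (Smoothing condition). *For some $\beta>1$ and $K>0$,*
$$\|a_i\|\le1,\qquad \langle a_i,(B+\lambda)^{-1}a_i\rangle\le K\lambda^{-1/\beta}\qquad\forall\, i\in[n],\ \lambda>0 .$$

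Assumption 2.3 is a uniform bound on the leverage scores, a type of condition familiar from kernel methods (see [12]). It implies that the $m$-th eigenvalue of $B$ is $O(m^{-\beta})$. Once $A$ is scaled so that $\max_i\|a_i\|=1$, Assumption 2.1 includes the step sizes of [1].

Unless stated otherwise, the constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\beta$, $K$ and $p$. Put $\gamma:=\min(\beta,2)$, $t_0:=0$, and
$$t_k:=\sum_{j\le k}\eta_j,\qquad N_k:=(1+t_k)^{1/\beta},\qquad \sigma_k:=\sum_{j\le k:\ t_{j-1}<1}\eta_j^2 .$$
Note that $\eta_1^2\le\sigma_k\le2\eta_1$. For real $r,N\ge1$, define
$$\Phi(r,N):=\begin{cases}
r^{-1}N^{1-\beta},& r\le N,\\
r^{-\beta},& r\ge N,\ \beta<2,\\
r^{-2}\ln(er/N),& r\ge N,\ \beta=2,\\
r^{-2}N^{2-\beta},& r\ge N,\ \beta>2.
\end{cases}$$
This is the order of (1.2). We denote the exact-data stochastic error by
$$V_k:=\mathbb E\|x_k-\mathbb Ex_k\|^2 .$$

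**Theorem 2.4** (Upper bound). *Let Assumption 2.3 hold and let $r$ divide $n$. There is a partition into blocks of size $r$, depending only on $A$, $r$, $\beta$ and $K$, with the following property. Under Assumptions 2.1 and 2.2, Block SGD satisfies, for all $k\ge1$,*
$$V_{k+1}\lesssim\sigma_k\Phi(r,N_k),\tag{2.1}$$
$$\mathbb E\|x_{k+1}^\delta-x^\dagger\|^2\lesssim(1+t_k)^{-2p}+\delta^2t_k+\sigma_k\Phi(r,N_k).\tag{2.2}$$

**Theorem 2.5** (Lower bound). *Fix $\beta>1$, $K>0$ and $p>1/2$. For all $r\in\mathbb N$ and $N_*\ge1$, there are a multiple $n$ of $r$, an operator $A$ and a solution $x^\dagger$ satisfying Assumptions 2.2 and 2.3 such that*
$$V_{k+1}\gtrsim\sigma_k\Phi(r,N_k)\tag{2.3}$$
*for every batch rule, all step sizes satisfying Assumption 2.1, and all $k\ge1$ with $N_k\le N_*$. On the same example and for the same $k$, Batch SGD satisfies*
$$V_{k+1}\gtrsim\sigma_k\,r^{-1}N_k^{1-\beta}.\tag{2.4}$$

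Together, the two theorems give
$$\sup_A\ \min_{\mathcal J}\ \sup_{\|w\|\le1}V_{k+1}\asymp\sigma_k\Phi(r,N_k).\tag{2.5}$$
Here $A$ ranges over all operators satisfying Assumption 2.3 whose number of rows is divisible by $r$, and $\mathcal J$ ranges over partitions into blocks of size $r$. The order is unchanged if we optimize over all batch rules. Thus, in the worst case, a fixed partition is as good as any independent resampling design with equal weights.

For noisy data, put
$$\mathcal E(r,k,\delta):=\sup_A\min_{\mathcal J}\sup_{w,\xi}\mathbb E\|x_{k+1}^\delta-x^\dagger\|^2 .$$

**Corollary 2.6.** *Let Assumption 2.1 hold and let $p>1/2$.*

(i) *If $t_k\ge1$, then $\mathcal E(r,k,\delta)\asymp t_k^{-2p}+\delta^2t_k+\sigma_k\Phi(r,N_k)$.*

(ii) *Fix $\eta_j=c_0j^{-\alpha}$ with $c_0\in(0,1]$ and $\alpha\in[0,1)$, and put $\tau=\delta^{-2/(2p+1)}$. As $\delta\to0$, block sizes $r_\delta$ give the optimal order $\inf_k\mathcal E(r_\delta,k,\delta)=O(\delta^{4p/(2p+1)})$ if and only if, for some $c>0$,*
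$$r_\delta\ge c\,\tau^{\frac1\beta+\frac{2p-1}{\gamma}}\quad(\beta\ne2),\qquad r_\delta\ge c\,\tau^{p}\sqrt{\ln\tau}\quad(\beta=2).$$
*The same worst-case guarantee for Batch SGD requires $r_\delta\ge c\,\tau^{\frac1\beta+2p-1}$.*

**Remark 2.7.** For $\beta=2$ and $p=1$, a good partition needs blocks of size $\delta^{-2/3}\sqrt{\ln(1/\delta)}$, whereas Batch SGD needs batches of size at least of order $\delta^{-1}$. The range $p>1/2$ is the natural one for this comparison. If $p\le1/2$ and $r\ge N_k$, the right-hand side of (2.4) is already $O((1+t_k)^{-2p})$.

**Remark 2.8.** The lower bound does not cover unequal weights, unequal block sizes or dependent draws. Theorem 2.4 is an existence result, and we make no claim about the cost of computing the partition.

## 3. Technical results

### 3.1. Some elementary inequalities

For integers $s\ge0$ and real $r\ge1$, let
$$\varphi_s(r):=2^{s(1-\beta)}\,\frac{\min(r,2^s)}{r^2}.$$

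**Lemma 3.1.** *For real $r,N\ge1$, $1\le M\le r$ and $\varepsilon>0$,*
$$\Phi(r,N)\asymp\sum_{N\le2^s\le2\max(r,N)}\varphi_s(r)\asymp\sum_{s\ge0}\min\big(1,(2^s/N)^\beta\big)\varphi_s(r),\tag{3.1}$$
$$\Phi(r/M,N)\le M^\gamma\Phi(r,N),\tag{3.2}$$
$$N^{1-\beta}r^{-\gamma}\le N^{1-\beta}\Phi(r,1)\le\Phi(r,N),\tag{3.3}$$
$$\min\{\Phi(r,1)N^{\gamma-\beta-\varepsilon},\,N^{-\beta}\}\le C_\varepsilon\Phi(r,N).\tag{3.4}$$

*Proof.* We have $\varphi_s=2^{s(2-\beta)}r^{-2}$ for $2^s\le r$, and $\varphi_s=2^{s(1-\beta)}r^{-1}$ for $2^s\ge r$. Moreover, $2^{s\beta}\varphi_s$ at least doubles when $s$ increases by one. Summing geometric series gives (3.1).

Inequality (3.2) holds because $r\mapsto r^\gamma\Phi(r,N)$ is nondecreasing. For $r\le N$, (3.3) and (3.4) follow from $r^{-\gamma}\le\Phi(r,1)\le r^{-1}$ and $N^{-\beta}\le N^{1-\beta}/r$. For $r\ge N$ and $\beta\ne2$, use $\Phi(r,N)=\Phi(r,1)N^{\gamma-\beta}$. For $r\ge N$ and $\beta=2$, use $\ln(er)\le\ln(eN)\ln(er/N)$. □

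**Lemma 3.2.** *Under Assumption 2.1, for $a>0$ and $\tau\ge0$,*
$$\sum_{j\le k:\ t_{j-1}\ge\tau}\eta_j^2(1+t_{j-1})^{-1-a}\le C_a\,\sigma_k(1+\tau)^{-a}.$$

*Proof.* Let $\eta(t)=\eta_j$ on $[t_{j-1},t_j)$ for $j\le k$, and let $\eta(t)=0$ for $t\ge t_k$. This function is nonincreasing, and $\int_0^1\eta\le\sigma_k$. For an integer $m\ge0$, the indices with $t_{j-1}\in[\tau+m,\tau+m+1)$ therefore satisfy
$$\sum\eta_j^2\le\int_{\tau+m}^{\tau+m+2}\eta\le2\sigma_k .$$
Multiply by $(1+\tau+m)^{-1-a}$ and sum over $m$. □

Put $\mathcal P_i^k(\lambda):=\prod_{j=i}^k(1-\eta_j\lambda)$, with empty products equal to one. For $\lambda\in[0,1]$,
$$\mathcal P_i^k(\lambda)\ge1-\lambda t_k,\qquad \mathcal P_1^k(\lambda)\le e^{-\lambda t_k},\qquad \sum_{j=i+1}^k\eta_j\mathcal P_{i+1}^{j-1}(\lambda)\le\min(t_k,\lambda^{-1}).\tag{3.5}$$
The bound by $\lambda^{-1}$ follows by telescoping.

### 3.2. Balanced partitions

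The construction uses ideas from discrepancy theory. Releasing linear constraints as variables are rounded goes back to Beck and Fiala [14] and is used in the cube method of survey sampling [15]. Bansal [16] combined this with square-root concentration for the released constraints. Moving orthogonally to gradients and to leading eigenvectors appears in [17], and repeated halving is standard for coresets [18]. We need a version that controls all scales at once without a logarithmic loss, and we prove it in full.

**Lemma 3.3.** *Let $x\in[0,1]^m$, and let $W\subset\mathbb R^m$ be a subspace of codimension at most $m/8$. Let $F_1,\dots,F_L$ be linear maps from $\mathbb R^m$ into Hilbert spaces with $\|F_\nu\|_{HS}^2\le m$, and suppose $m\ge64(L+1)^2$. Then there is $y\in W$ such that $x+y\in[0,1]^m$ has at most $m/2$ coordinates in $(0,1)$, and $\|F_\nu y\|\le4\sqrt m$ for all $\nu$.*

*Proof.* Let $y$ have maximal norm in the nonempty compact set
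$$\mathcal K=\{y\in W:\ x+y\in[0,1]^m,\ \|F_\nu y\|\le4\|y\|\ \ \forall\nu\}.$$
Since $\|y\|\le\sqrt m$, it suffices to rule out that $x+y$ has more than $m/2$ fractional coordinates.

Suppose it does. Let $U$ consist of the vectors in $W$ that are supported on these coordinates and are orthogonal to $y$, to every $F_\nu^*F_\nu y$, and to every eigenvector of each $F_\nu^*F_\nu$ with eigenvalue above $16L$. By the trace bound, these eigenvectors span a space of dimension at most $m/16$. Since also $L+1\le m/16$, we have $\dim U\ge m/4$.

Let $g$ be a standard Gaussian vector in $U$. Then $\|F_\nu g\|^2$ has mean at most $m$ and variance at most $32Lm$. Chebyshev's inequality gives
$$\mathbb P(\|F_\nu g\|^2>2m)\le\frac{32L}m,\qquad \mathbb P\big(\|g\|^2<m/8\big)\le\frac{32}m .$$
These $L+1$ probabilities sum to at most $1/2$. Hence some $u\in U\setminus\{0\}$ satisfies $\|F_\nu u\|\le4\|u\|$ for all $\nu$. Because $u\perp y$ and $F_\nu u\perp F_\nu y$, the vector $y+\epsilon u$ lies in $\mathcal K$ for small $\epsilon>0$. Its norm exceeds $\|y\|$, a contradiction. □

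For $s\ge0$, let $P_s$ be the spectral projection of $B$ for the interval $(2^{-\beta(s+1)},2^{-\beta s}]$. Then $\sum_sP_s$ is the projection onto the span of the rows. Assumption 2.3 with $\lambda=2^{-\beta s}$ gives
$$\|P_sa_i\|^2\le\theta_s^2:=2K\,2^{s(1-\beta)},\qquad \operatorname{rank}P_s\le2^{\beta(s+1)}\operatorname{tr}(P_sB)\lesssim2^s.\tag{3.6}$$

**Proposition 3.4.** *Let Assumption 2.3 hold and let $n=lr$. There is a partition into blocks of size $r$ such that, for all integers $s,q\ge0$ with $2^q\le r$,*
$$\frac1l\sum_{j=1}^l\|P_s(B_{J_j}-B)P_q\|_{HS}^2\lesssim(1+q)^2\varphi_{s+q}(r).\tag{3.7}$$

*Proof.* For $\nu=(s,q)$, put
$$f_\nu(i):=\frac{P_sa_i\otimes P_qa_i}{\theta_s\theta_q},\qquad \bar f_\nu(I):=\frac1{|I|}\sum_{i\in I}f_\nu(i),\qquad \omega_\nu:=(1+q)^22^{s+q}.$$
By (3.6), $f_\nu$ takes values in the Hilbert–Schmidt unit ball of a space of dimension $\lesssim2^{s+q}$. It suffices to prove
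$$\frac1l\sum_j\|\bar f_\nu(J_j)-\bar f_\nu([n])\|^2\lesssim\frac{\min(r,\omega_\nu)}{r^2}\qquad(2^q\le r).\tag{3.8}$$
Let $\mathcal N:=\{(s,q):2^s\le r^6,\ 2^q\le r\}$. We use two counting facts. First, for every $\omega>0$,
$$\sum_{\omega_\nu\le\omega}2^{s+q}\le\sum_{q\ge0}\frac{2\omega}{(1+q)^2}\le4\omega.\tag{3.9}$$
Second, for $m\ge1$,
$$\#\{\nu\in\mathcal N:\min(r,\omega_\nu)\le m^2\}\le(1+12\log_2m)^2,\tag{3.10}$$
because each such pair has $2^s\le m^{12}$ and $2^q\le m^2$.

(Step 1) *Division into groups.* If $n<r^3$, use the single group $[n]$. Otherwise, fix group sizes that are multiples of $r$, lie in $[r^3,2r^3]$ and sum to $n$, and assign the indices to groups $G$ uniformly at random. Define
$$X_1:=\sum_{\nu\in\mathcal N}\sum_G\frac{|G|}n\|\bar f_\nu(G)-\bar f_\nu([n])\|^2,$$
$$X_2:=\frac1n\sum_{2^s>r^6}\ \sum_G\ \sum_{i\ne i'\in G}\frac{|\langle P_sa_i,P_sa_{i'}\rangle|}{\theta_s^2}.$$
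The variance formula for sampling without replacement gives $\mathbb EX_1\le|\mathcal N|r^{-3}\lesssim r^{-2}$.

Two distinct indices share a group with probability at most $2r^3/n$. By the Cauchy–Schwarz inequality,
$$\frac1{n^2}\sum_{i,i'}|\langle P_sa_i,P_sa_{i'}\rangle|\le\|P_sB\|_{HS}\le2^{-\beta s/2}\theta_s\lesssim2^{-s/2}\theta_s^2 .$$
Thus $\mathbb EX_2\lesssim r^3\sum_{2^s>r^6}2^{-s/2}\lesssim1$. By Markov's inequality, we can fix groups with
$$X_1\lesssim r^{-2},\qquad X_2\lesssim1.\tag{3.11}$$

(Step 2) *Splitting one set.* Let $E\subset[n]$ have $|E|=br$ with an integer $b\ge2$. Start from the constant vector $x_i=\lfloor b/2\rfloor/b$, $i\in E$. We round it in stages, keeping its sum fixed.

At a stage with $m$ fractional coordinates, define $F_\nu y=\sum_iy_if_\nu(i)$ for vectors $y$ on these coordinates. Apply Lemma 3.3 with
$$W=\Big\{y:\ \sum_iy_i=0,\quad F_\nu y=0\ \text{ for all }\nu\in\mathcal N\text{ with }\omega_\nu\le\vartheta m\Big\}$$
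and with the maps $F_\nu$, $\nu\in\mathcal N$, for which $\min(r,\omega_\nu)\le m^2$. By (3.9) and (3.10), the hypotheses hold whenever $m\ge m_0$, for constants $\vartheta>0$ and $m_0$ depending only on $\beta$ and $K$.

Each stage at least halves $m$. When $m<m_0$, the remaining fractional coordinates have an integer sum, and we round them to $0$ or $1$ while preserving it. The result is the indicator vector $z$ of a set $E'$ with $|E'|=\lfloor b/2\rfloor r$.

Fix $\nu\in\mathcal N$. The contributions to $\sum_i(z_i-x_i)f_\nu(i)$ are bounded as follows.

- Stages with $m\ge\omega_\nu/\vartheta$ contribute zero.
- Once $m<\max\{m_0,\min(r,\omega_\nu)^{1/2}\}$, all remaining changes together contribute at most $m$, because only $m$ coordinates still move and they stay in $[0,1]$.
- Every other stage contributes at most $4\sqrt m$, where $m\le\min(br,\omega_\nu/\vartheta)$.

Summing a geometric series, we obtain
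$$\Big\|\sum_{i\in E}(z_i-x_i)f_\nu(i)\Big\|\lesssim\min(br,\omega_\nu)^{1/2}.$$
Put $E''=E\setminus E'$. The sum on the left equals both $|E'|(\bar f_\nu(E')-\bar f_\nu(E))$ and $-|E''|(\bar f_\nu(E'')-\bar f_\nu(E))$. Both parts have size between $|E|/3$ and $2|E|/3$. Hence
$$\|\bar f_\nu(E')-\bar f_\nu(E)\|+\|\bar f_\nu(E'')-\bar f_\nu(E)\|\lesssim b^{-1/2}\,\frac{\min(r,\omega_\nu)^{1/2}}r.\tag{3.12}$$

(Step 3) *The partition.* Split each group repeatedly until all parts have size $r$. Along the chain from a group $G$ to a block $J\subset G$, the values of $b$ decrease geometrically. Summing (3.12) along this chain gives
$$\|\bar f_\nu(J)-\bar f_\nu(G)\|\lesssim\min(r,\omega_\nu)^{1/2}/r .$$
Together with the bound on $X_1$, this proves (3.8) for $\nu\in\mathcal N$.

It remains to treat $2^s>r^6$, for which $\min(r,\omega_\nu)=r$. Every block lies in one group, and
$$|\langle f_\nu(i),f_\nu(i')\rangle|\le|\langle P_sa_i,P_sa_{i'}\rangle|/\theta_s^2 .$$
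The left-hand side of (3.8) is therefore at most
$$\frac1l\sum_j\|\bar f_\nu(J_j)\|^2\le\frac{n+nX_2}{lr^2}\lesssim\frac1r .$$
This proves (3.8) in the remaining case. □

## 4. Proof of main results

Write
$$e_j:=x_j-x^\dagger,\qquad \bar e_j:=\mathbb Ee_j,\qquad z_j:=e_j-\bar e_j,\qquad D_j:=B_{I_j}-B .$$
Running the exact and noisy iterations with the same batches, we have
$$\mathbb E\|x_{k+1}^\delta-x^\dagger\|^2\le2\|\bar e_{k+1}\|^2+2\,\mathbb E\|x_{k+1}^\delta-x_{k+1}\|^2+2V_{k+1}.\tag{4.1}$$

### 4.1. Approximation and propagation errors

The first two terms are handled by standard arguments.

**Lemma 4.1.** *Under Assumptions 2.1–2.3, every batch rule satisfies*
$$\|B^b\bar e_j\|\le C_{p,b}(1+t_{j-1})^{-(p+b)}\quad(b\ge-p),\qquad \mathbb E\|x_{k+1}^\delta-x_{k+1}\|^2\le\delta^2t_k .$$

*Proof.* The first bound follows from $\bar e_j=-\mathcal P_1^{j-1}(B)B^pw$ and (3.5). For the second, put $u_j=x_j^\delta-x_j$ and $b_i=\langle a_i,u_j\rangle$. Since $\|a_i\|\le1$ and $\eta_j\le1$,
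$$\|u_{j+1}\|^2\le\|u_j\|^2+\frac{\eta_j}r\sum_{i\in I_j}\big((b_i-\xi_i)^2-2b_i(b_i-\xi_i)\big)\le\|u_j\|^2+\frac{\eta_j}r\sum_{i\in I_j}\xi_i^2 .$$
Take expectations and sum over $j$. □

### 4.2. Stochastic error

We first record facts that hold for every batch rule. The fluctuation satisfies $z_1=0$ and
$$z_{j+1}=(\mathrm{id}-\eta_jB)z_j-\eta_jD_je_j=(\mathrm{id}-\eta_jB_{I_j})z_j-\eta_jD_j\bar e_j.\tag{4.2}$$
The vectors $D_je_j$ are martingale differences, so
$$V_{k+1}=\sum_{j=1}^k\eta_j^2\,\mathbb E\|\mathcal P_{j+1}^k(B)D_je_j\|^2.\tag{4.3}$$
Since $z_j$ has mean zero and is independent of $I_j$, every deterministic bounded operator $T$ satisfies
$$\mathbb E\|TD_je_j\|^2=\mathbb E\|TD_j\bar e_j\|^2+\mathbb E\|TD_jz_j\|^2.\tag{4.4}$$
For the same reason, the cross term in the second form of (4.2) has mean zero. Using $0\le\eta_jB_{I_j}\le\mathrm{id}$, we get
$$V_{j+1}\le V_j-\eta_j\mathbb E\|B^{1/2}z_j\|^2+\eta_j^2\mathbb E\|D_j\bar e_j\|^2.\tag{4.5}$$
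Finally, convexity gives
$$\mathbb E\|TD_jx\|^2\le\mathbb E\|TB_{I_j}x\|^2\le\max_i\|Ta_i\|^2\,\|B^{1/2}x\|^2.\tag{4.6}$$
For $N\ge1$, put $T_N:=(\mathrm{id}+N^\beta B)^{-1/2}$. Assumption 2.3 and (4.6) yield
$$\mathbb E\|T_ND_jx\|^2\le KN^{1-\beta}\|B^{1/2}x\|^2.\tag{4.7}$$

We use the balance of the partition only for the smooth mean $\bar e_j$. The fluctuation $z_j$ will be controlled by (4.5) and (4.7). Set
$$\varepsilon:=\beta\big(p-\tfrac12\big)>0,\qquad a:=\frac{\beta-\gamma+\varepsilon}{\beta}>0 .$$

**Lemma 4.2.** *Under Assumptions 2.1–2.3, Block SGD with the partition of Proposition 3.4 satisfies, for all $N\ge1$ and $j\ge1$,*
$$\mathbb E\|T_ND_j\bar e_j\|^2\lesssim\Phi(r,N)(1+t_{j-1})^{-1-a}.$$

*Proof.* We claim that, for all $q\ge0$ and $x\in\mathcal X$,
$$\mathbb E\|T_ND_jP_qx\|^2\lesssim(1+q)^22^{q(\gamma-\beta)}\Phi(r,N)\|P_qx\|^2.\tag{4.8}$$
Suppose first that $2^q\le r$. We have
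$$\|T_NP_s\|^2\lesssim\min\big(1,(2^s/N)^\beta\big),\qquad \varphi_{s+q}(r)=2^{-q\beta}\varphi_s(2^{-q}r).$$
By (3.7) and (3.1), the left-hand side of (4.8) is thus
$$\lesssim(1+q)^22^{-q\beta}\Phi(2^{-q}r,N)\|P_qx\|^2,$$
and (3.2) proves the claim. If $2^q>r$, then (4.7) bounds the left-hand side by $KN^{1-\beta}2^{-q\beta}\|P_qx\|^2$. By (3.3), $N^{1-\beta}\le2^{q\gamma}\Phi(r,N)$, so the claim holds again.

The operator $D_j$ vanishes on $\ker B$. We may therefore sum (4.8) over $q$ with the Minkowski and Cauchy–Schwarz inequalities:
$$\mathbb E\|T_ND_j\bar e_j\|^2\lesssim\Phi(r,N)\sum_q2^{q(\gamma-\beta+\varepsilon)}\|P_q\bar e_j\|^2\asymp\Phi(r,N)\|B^b\bar e_j\|^2,$$
where $2b=(\beta-\gamma-\varepsilon)/\beta$. Since $2(p+b)=1+a$, Lemma 4.1 completes the proof. □

*Proof of Theorem 2.4.* Use the partition of Proposition 3.4, and write $N=N_k$.

(Step 1) *Total injected variance.* Since $T_1^2\ge\frac12\mathrm{id}$, Lemmas 4.2 and 3.2 give
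$$\sum_{j\le k}\eta_j^2\mathbb E\|D_j\bar e_j\|^2\lesssim\sigma_k\Phi(r,1).$$
Summing (4.5), we obtain
$$V_{k+1}+\sum_{j\le k}\eta_j\mathbb E\|B^{1/2}z_j\|^2\lesssim\sigma_k\Phi(r,1).\tag{4.9}$$
By (3.3), this proves (2.1) when $t_k\le4$. Assume from now on that $t_k>4$.

(Step 2) *The time average.* Combining (4.4) with Lemmas 4.2 and 3.2, and with (4.7), (4.9) and (3.3), gives
$$\sum_{j\le k}\eta_j^2\mathbb E\|T_ND_je_j\|^2\lesssim\sigma_k\Phi(r,N)+N^{1-\beta}\sigma_k\Phi(r,1)\lesssim\sigma_k\Phi(r,N).$$
By (3.5),
$$\sum_{j=i+1}^k\eta_j\mathcal P_{i+1}^{j-1}(B)^2\le2N^\beta T_N^2 .$$
Inserting (4.3) for each $V_j$ and exchanging the sums, we conclude that
$$\sum_{j\le k}\eta_jV_j\le2N^\beta\sum_{i\le k}\eta_i^2\mathbb E\|T_ND_ie_i\|^2\lesssim N^\beta\sigma_k\Phi(r,N).\tag{4.10}$$

(Step 3) *The last iterate.* Let $\mathcal L=\{j\le k:t_{j-1}\ge t_k/2\}$. Then
$$\sum_{j\in\mathcal L}\eta_j\ge t_k/2-1\ge N^\beta/5 .$$
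By (4.10), some $j_0\in\mathcal L$ has $V_{j_0}\lesssim\sigma_k\Phi(r,N)$. By (4.5),
$$V_{k+1}\le V_{j_0}+\sum_{j\in\mathcal L}\eta_j^2\mathbb E\|D_j\bar e_j\|^2 .$$
Lemma 4.2 bounds $\mathbb E\|D_j\bar e_j\|^2$ by a constant times $\Phi(r,1)(1+t_{j-1})^{-1-a}$. Inequality (4.6) and Lemma 4.1 also bound it by a constant times $(1+t_{j-1})^{-2}$. Hence Lemma 3.2 and (3.4) give
$$\sum_{j\in\mathcal L}\eta_j^2\mathbb E\|D_j\bar e_j\|^2\lesssim\sigma_k\min\{\Phi(r,1)N^{\gamma-\beta-\varepsilon},N^{-\beta}\}\lesssim\sigma_k\Phi(r,N).$$
This proves (2.1). Estimate (2.2) follows from (4.1) and Lemma 4.1. □

### 4.3. The lower bound

The next lemma shows that noise injected into unresolved modes during the first steps is still present at step $k$.

**Lemma 4.3.** *Let Assumptions 2.1–2.3 hold with $w=v$, where $v$ is a unit eigenvector of $B$ with eigenvalue $\lambda_1\le1/2$. Let $Q$ be the spectral projection of $B$ for a subset of $[0,N_k^{-\beta}/2]$. Then every batch rule satisfies*
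$$V_{k+1}\ge\frac{\lambda_1^{2p}}{16}\,\sigma_k\min_{j\le k}\mathbb E\|QD_jv\|^2 .$$

*Proof.* By (3.5), $\|\mathcal P_{j+1}^k(B)x\|\ge\frac12\|Qx\|$ for all $x$. If $t_{j-1}<1$, then $\bar e_j=-\lambda_1^p\mathcal P_1^{j-1}(\lambda_1)v$ with $\mathcal P_1^{j-1}(\lambda_1)\ge1/2$. Keep only these indices in (4.3), and only the first term in (4.4). □

*Proof of Theorem 2.5.* At each scale, we give the rows types whose proportions no set of $r$ rows can reproduce.

(Step 1) *The types.* Choose $S$ with $2^S\ge2\max(r,N_*)$. For $1\le s\le S$ and $m=2^s$, define a probability vector $\pi^s\in\mathbb R^m$ as follows.

- If $m\le2r$, divide the integer $r-m/2$ as evenly as possible into nonnegative integers $q_1,\dots,q_m$, and set $r\pi_c^s=q_c+\frac12$.
- If $m>2r$, set $\pi^s_c=1/m$.

In the first case, $|r\pi_c^s-r/m|<1$ and $r\pi_c^s\ge1/2$. In both cases it follows that
$$\frac1{3m}\le\pi_c^s\le\frac3m .$$
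All these probabilities are rational. We can therefore choose a multiple $n\ge2r$ of $r$ and maps $c_s:[n]\to[2^s]$ such that, for uniform $i\in[n]$, the types $c_1(i),\dots,c_S(i)$ are independent with laws $\pi^1,\dots,\pi^S$.

(Step 2) *The operator.* Let $\mathbf e_c$ be the standard basis of $\mathbb R^{2^s}$, and put
$$\phi_s(c):=(\pi_c^s)^{-1/2}\mathbf e_c-\sqrt{\pi^s},$$
where the square root is taken entrywise. Under $\pi^s$, this vector has mean zero. Its covariance is the orthogonal projection onto $H_s:=(\sqrt{\pi^s})^\perp$, and $\|\phi_s(c)\|^2\le3\cdot2^s$.

In $\mathcal X=\mathbb R\oplus H_1\oplus\dots\oplus H_S$, set
$$a_i:=\kappa\Big(1,\ \big(2^{-\beta s/2}\phi_s(c_s(i))\big)_{s=1}^S\Big),\qquad v:=(1,0,\dots,0).$$
By independence, $Bv=\kappa^2v$ and $B=\kappa^22^{-\beta s}$ on $H_s$. Since $\beta>1$, we have $\|a_i\|^2\le C_\beta\kappa^2$ and
$$\langle a_i,(B+\lambda)^{-1}a_i\rangle\le3\sum_{s\ge0}2^s\min\big(1,\kappa^22^{-\beta s}/\lambda\big)\le C_\beta(\kappa^2/\lambda)^{1/\beta}.$$
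Thus Assumption 2.3 holds for a small $\kappa=\kappa(\beta,K)$ with $\kappa^2\le1/2$. Take $w=v$.

(Step 3) *Every batch is unbalanced.* Let $I$ be any set of $r$ indices. Fix $s$, put $m=2^s$, and let $n_c$ be the number of $i\in I$ with $c_s(i)=c$.

If $m\le2r$, then $|n_c-r\pi_c^s|\ge1/2$ for every $c$. If $m>2r$, then
$$\sum_c(n_c-r/m)^2=\sum_cn_c^2-r^2/m\ge r/2 .$$
In both cases,
$$\Big\|\sum_{i\in I}\phi_s(c_s(i))\Big\|^2=\sum_c\frac{(n_c-r\pi_c^s)^2}{\pi_c^s}\ge\frac{m\min(m,r)}{12}.$$
Hence the $H_s$-component of $(B_I-B)v$ has squared norm at least $\kappa^4\varphi_s(r)/12$.

Apply Lemma 4.3 with $Q$ the projection onto the spaces $H_s$ with $2^s\ge N_k$. Since $N_k>1$, all terms of the first sum in (3.1) are available, and (2.3) follows.

(Step 4) *Batch SGD.* For a uniformly random $r$-subset $I$,
$$\mathbb E\|Q(B_I-B)v\|^2=\frac{n-r}{r(n-1)}\cdot\frac1n\sum_{i=1}^n\|Q(B_{\{i\}}-B)v\|^2.\tag{4.11}$$
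The space $H_s$ contributes $\kappa^42^{-\beta s}(2^s-1)$ to the last average. Choosing $s$ with $N_k\le2^s<2N_k$ and applying Lemma 4.3 proves (2.4). □

### 4.4. The block size needed for optimal regularization

*Proof of Corollary 2.6.* (i) The upper bound is (2.2). For the lower bound, use the operator just constructed. It has a unit eigenvector $\psi$ whose eigenvalue satisfies $\lambda\asymp(1+t_k)^{-1}$ and $\lambda t_k\le1/2$.

For $w=\psi$ and $\xi=0$, (3.5) gives $\|\bar e_{k+1}\|^2\ge\lambda^{2p}/4$. For $w=0$ and $\xi=\delta\lambda^{-1/2}A\psi$, it gives
$$\|\mathbb Ex_{k+1}^\delta-x^\dagger\|^2=\delta^2\lambda\Big(\sum_{j\le k}\eta_j\mathcal P_{j+1}^k(\lambda)\Big)^2\ge\frac{\delta^2\lambda t_k^2}4\gtrsim\delta^2t_k .$$
The third term is supplied by (2.3). All three bounds hold on the same operator for every batch rule, and the maximum of three numbers is at least one third of their sum.

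(ii) Here $c_0^2\le\sigma_k\le2$. The bound on $\bar e_{k+1}$ above excludes $t_k<1$ for small $\delta$. By (i), an error of order $\delta^{4p/(2p+1)}=\tau^{-2p}$ is then attained exactly when $t_k$ is of order $\tau$ and $\Phi(r_\delta,N_k)=O(\tau^{-2p})$. The first condition can always be met, since $t_k\to\infty$ with increments at most one.

For $r\le N_k$ we have $\Phi(r,N_k)\ge(1+t_k)^{-1}$. As $2p>1$, the second condition therefore forces $r_\delta>N_k$. Solving it in the three remaining cases of the definition of $\Phi$ gives the stated thresholds. For Batch SGD, use (2.4) in place of (2.3). □

## 5. The elliptic inverse source problem

We now consider the problem of [1, Section 5.1] on a convex polygonal or polyhedral domain $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$. Let $S_h\subset H_0^1(\Omega)$ be the space of continuous piecewise linear functions on a shape-regular, quasi-uniform mesh. Denote its interior nodes by $\zeta_1,\dots,\zeta_n$, so that $n\asymp h^{-d}$. Let $\mathcal X=S_h$ with the $L^2$ norm, and put
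$$(Ax)_i=\kappa\,\big((-\Delta_h)^{-1}x\big)(\zeta_i),$$
where $\Delta_h$ is the discrete Laplacian and $\kappa>0$ is a normalization. In this section, constants may also depend on $\Omega$, $\kappa$ and the mesh regularity, but not on $h$.

**Theorem 5.1.** *For a sufficiently small $\kappa$ independent of $h$, Assumption 2.3 holds with $\beta=4/d$ and with $K$ independent of $h$. Thus Theorem 2.4 applies.*

*Moreover, there is a constant $C_*$ with the following property. Let Assumptions 2.1 and 2.2 hold with $w$ a leading unit eigenvector of $B$, and let $n\ge C_*rN_k$. Then every batch rule satisfies*
$$V_{k+1}\gtrsim\sigma_k\,N_k^{1-\beta}\,r^{-4/d},$$
*and Batch SGD satisfies $V_{k+1}\gtrsim\sigma_kN_k^{1-\beta}r^{-1}$.*

*Proof.* We use the following standard facts [19, 20]. For $g\in S_h$,
$$\frac1n\sum_ig(\zeta_i)^2\asymp\|g\|^2,\qquad \|g\|_\infty\lesssim h^{-d/2}\|g\|,\qquad \|\Delta_hg\|\lesssim h^{-2}\|g\| .$$
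For $\psi\in H^2\cap H_0^1$, with nodal interpolant $\Pi_h\psi$ and Ritz projection $R_h\psi$,
$$\|\psi\|_{H^2}\lesssim\|\Delta\psi\|,\qquad \|\psi\|_\infty\lesssim\|\psi\|^{1-d/4}\|\psi\|_{H^2}^{d/4},$$
$$\|\psi-\Pi_h\psi\|+\|\psi-R_h\psi\|\lesssim h^2\|\psi\|_{H^2}.$$
Since $\Delta_hR_h\psi$ is the $L^2$ projection of $\Delta\psi$, these facts imply
$$\|\Delta_h\Pi_h\psi\|\lesssim\|\psi\|_{H^2}.\tag{5.1}$$

(Step 1) *The smoothing condition.* For $x\in S_h$, let $u=(-\Delta)^{-1}x$ and $u_h=R_hu=(-\Delta_h)^{-1}x$. The inverse inequality gives $h^2\|x\|\lesssim\|u_h\|$, and hence $\|u\|\lesssim\|u_h\|$. It follows that
$$\|u_h\|_\infty\lesssim\|u\|_\infty+h^{2-d/2}\|x\|\lesssim\|u_h\|^{1-d/4}\|x\|^{d/4}.$$
Since $\|u_h\|\lesssim\|x\|$, we can fix $\kappa$ so that $\|a_i\|^2\le1/2$. With $\beta=4/d$,
$$\langle a_i,x\rangle^2\lesssim\langle Bx,x\rangle^{1-1/\beta}\|x\|^{2/\beta}\le\lambda^{-1/\beta}\langle(B+\lambda)x,x\rangle .$$
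Taking $x=(B+\lambda)^{-1}a_i$ gives Assumption 2.3.

(Step 2) *A test function concentrated near the batch.* By choosing $C_*$ large, we may assume that $h$ is small. Applying (5.1) to a fixed nonzero function in $C_c^\infty(\Omega)$ shows that $\lambda_1:=\|B\|\gtrsim1$. Let $v$ be the leading unit eigenvector, and put $\psi=(-\Delta)^{-1}v$. Let $I$ be one batch of the rule, and put $\mu=B_Iv$.

For $h\le\rho\le1$, choose a smooth function $0\le\chi\le1$ that equals one at the nodes $\zeta_i$, $i\in I$, vanishes at distance more than $2\rho$ from them, and satisfies $|\nabla^j\chi|\lesssim\rho^{-j}$ for $j=1,2$. Such a function is obtained by mollifying the indicator of the union of the $\rho$-balls around these nodes. Put
$$x=-\kappa^{-1}\Delta_h\Pi_h(\chi\psi),\qquad\text{so that}\quad (Ax)_i=\chi(\zeta_i)\psi(\zeta_i).$$
The support of $\chi$ has volume $\lesssim r\rho^d$ and contains $\lesssim nr\rho^d$ nodes. Also, $\|\psi\|_\infty+\|\nabla\psi\|_{L^6}\lesssim\|\psi\|_{H^2}\lesssim1$. Hence $\langle Bx,x\rangle\lesssim r\rho^d$, and (5.1) gives
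$$\|x\|\lesssim1+\rho^{-1}(r\rho^d)^{1/3}+\rho^{-2}(r\rho^d)^{1/2}\lesssim\rho^{-2}(r\rho^d)^{1/2}.$$
Thus $\langle(B+\rho^4)x,x\rangle\lesssim r\rho^d$.

On the other hand, $\chi=1$ at the nodes of the batch, so
$$\mathbb E\langle\mu,x\rangle=\frac1n\sum_i(Av)_i\psi(\zeta_i)=\lambda_1/\kappa+O(h^2)\gtrsim1 .$$
The Cauchy–Schwarz and Jensen inequalities now give a constant $c_1>0$ with
$$\mathbb E\langle\mu,(B+\rho^4)^{-1}\mu\rangle\ge\frac{c_1}{r\rho^d}.\tag{5.2}$$

(Step 3) *The unresolved modes.* Let $N=N_k$ and $\lambda_0=\lambda_1N^{-\beta}/2$, and let $Q$ be the spectral projection of $B$ for $[0,\lambda_0]$. Then $Q\mu=Q(B_I-B)v$. Since $\mu$ is an average of the vectors $\langle a_i,v\rangle a_i$, Assumption 2.3 yields
$$\langle\mu,(B+\rho^4)^{-1}\mu\rangle\le2\langle\mu,(B+\lambda_0)^{-1}\mu\rangle+\rho^{-4}\|Q\mu\|^2\le C_1N+\rho^{-4}\|Q\mu\|^2 .$$
Choose $\rho^{-d}=\max(1,2C_1/c_1)\,rN$. Then $h\le\rho\le1$ if $C_*$ is large, and (5.2) gives
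$$\mathbb E\|Q(B_I-B)v\|^2\ge C_1N\rho^4\gtrsim N^{1-\beta}r^{-\beta}.\tag{5.3}$$
Lemma 4.3 proves the first lower bound. For Batch SGD, apply (5.3) with $r=1$, insert the result into (4.11), and use Lemma 4.3 again. □

**Remark 5.2.** Fix $k$ and the step sizes, and let the mesh be sufficiently fine. In three dimensions, the best partition then has worst-case stochastic error of exact order $r^{-4/3}$, so a mesh-independent $r^{-2}$ bound is impossible. In two dimensions the order lies between $r^{-2}$ and $r^{-2}\ln(er)$. In both cases a suitable partition improves on Batch SGD by a power of $r$. For this particular operator we have not determined the sharp dependence on $k$, nor whether the logarithm is needed. The sharp statement (2.5) concerns the whole class of Assumption 2.3.
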